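\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\chan}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Every Superactivation Pattern of the Zero-Error Classical
  Capacity Occurs in Input Dimension Four}
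\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Take finitely many quantum channels, each with zero asymptotic
  zero-error classical capacity, and list the subsets whose joint
  capacity is positive. This list is closed under taking supersets. We
  show that there is no other constraint on it, even if every channel has
  a four-dimensional input and three Kraus operators. These are the
  smallest values that permit any superactivation, and they do not grow
  with the number of channels. All the channels come from one explicit
  one-parameter family, and the capacities that must vanish are shown to
  do so by reduction modulo primes. The number of uses needed to send a
  bit depends on the list, which we prove is unavoidable in any fixed
  dimension. With larger inputs, the listed subsets can also send quantum
  information perfectly, giving up little more than four input qubits per
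  channel use.
\end{abstract}

\section{Introduction}\label{sec:intro}
The zero-error capacity, introduced by Shannon~\cite{Shannon}, is hard to
compute even for classical channels. Deciding whether it vanishes is easy,
however. A classical channel has no zero-error capacity exactly when every
two inputs can produce a common output, and this property passes to
products. So a collection of classical channels can send a bit without
error only if one of its members can.

Quantum channels behave differently. Smith and Yard~\cite{SY} found two
channels with no quantum capacity whose product has positive quantum
capacity. Cubitt, Chen and Harrow~\cite{CCH} proved that the zero-error
classical capacity $C_0$ can be \emph{superactivated} in the same way.
Their two channels are obtained from a random subspace, and are stated to
have input dimension $d_A=16$, output dimension $d_B=1984$ and $d_E=124$
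Kraus operators.

Their theorem invites two questions. How small can the channels be? And
what can happen when there are more than two? For channels
$\chan_1,\dots,\chan_n$ and $I\subseteq\{1,\dots,n\}$, write
$\chan_I=\bigotimes_{i\in I}\chan_i$. By an \emph{access structure} we
will mean a family $\cA$ of subsets of $\{1,\dots,n\}$, each with at least
two elements, that is closed under taking supersets. The channels
\emph{realise} $\cA$ if
\begin{equation}
  C_0(\chan_I)>0 \quad\Longleftrightarrow\quad I\in\cA .
\end{equation}
Any $n$ channels that individually have no zero-error capacity realise
some access structure, and Ref.~\cite{CCH} realises $\{\{1,2\}\}$. One
might expect the two questions to pull in opposite directions. A general
access structure subjects each channel to exponentially many conditions,
whereas a small channel has only a few parameters. Our main result is that
the smallest channels capable of superactivation already realise
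everything:

\begin{theorem}\label{thm:main}
  There is an explicit continuous family of channels $\chan_z$, indexed by
  the unit circle $\TT\subset\CC$, such that:
  \begin{itemize}
  \item Each $\chan_z$ has $d_A=4$, $d_B=12$ and $d_E=3$.
  \item For every $n\geq2$, every access structure $\cA$ on
    $\{1,\dots,n\}$ is realised by $\chan_{z_1},\dots,\chan_{z_n}$ for
    some $(z_1,\dots,z_n)\in\TT^n$.
  \item For each $\cA$, the tuples that realise it are dense in $\TT^n$.
  \end{itemize}
\end{theorem}

Thus an arbitrarily small change in the parameters of $n$ such channels
turns their pattern of superactivation into any other. Neither $d_A$ nor
$d_E$ can be lowered for any non-empty $\cA$
(Corollary~\ref{cor:minimal}). We have not tried to minimise $d_B$.

The parameters can be written down. For example, let
$\cos\theta=(\sqrt5-1)/2$ with $0<\theta<\pi/2$, and take
\begin{equation}\label{eq:example}
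  z_1=e^{15\ii\theta/103},\quad z_2=e^{33\ii\theta/103},\quad
  z_3=e^{55\ii\theta/103}.
\end{equation}
One use of each of these three channels sends a bit perfectly, because
$15+33+55=103$. No two of them can do so with any number of uses, and the
proof rests on the fact that any two of $15$, $33$, $55$ have a common
factor.

The construction also extends to the zero-error quantum capacity $Q_0$,
with an overhead that does not depend on $\cA$:

\begin{theorem}\label{thm:quantum}
  Let $\cA$ be an access structure on $\{1,\dots,n\}$, let $\ell\geq1$ be
  an integer and let $\epsilon>0$. There are channels $\cF_1,\dots,\cF_n$,
  each with an input of $\ell+4$ qubits, such that:
  \begin{itemize}
  \item $C_0(\cF_I)=0$ for every $I\notin\cA$.
  \item $Q_0(\cF_I)\geq(1-\epsilon)\,\ell\,|I|$ for every $I\in\cA$.
  \end{itemize}
\end{theorem}

For comparison, noiseless channels of this size would give $(\ell+4)|I|$.
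In both theorems, a set $I\in\cA$ may need many uses of its channels,
unlike the pair in Ref.~\cite{CCH}. Proposition~\ref{prop:uses} shows that
no construction in a fixed dimension can avoid this.

Earlier examples of superactivation of the asymptotic capacity $C_0$
involve two channels. Cubitt and Smith~\cite{CS} obtained a pair with
positive joint $Q_0$ in input dimension 48 (see also Ref.~\cite{CCHS}).
Theorem~\ref{thm:quantum} with $\ell=1$ does this in dimension 32, for
every access structure. Smaller examples are known for the \emph{one-shot}
capacity, where only a single use of each channel has to be useless. These
exist with $d_A=4$~\cite{CCH,Duan}, and Shirokov and Shulman~\cite{SS}
reached $d_A=4$, $d_E=3$ and $d_B\leq12$. For the one-shot zero-error
quantum capacity, Shcherbakov~\cite{Shch} has a pair with $d_A=3$.
Shirokov~\cite{Sh2} introduced $n$-partite superactivation, which is the
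case $\cA=\{\{1,\dots,n\}\}$. For the one-shot zero-error quantum
capacity, he established it for $n=3$ and for arbitrarily large but
unspecified $n$~\cite{Sh1,Sh2}.

We borrow from several of these works. Shirokov's examples already use
matrix spaces with a phase that multiplies under the entrywise product,
together with GHZ-type code states. Our matrices have the same pattern of
entries as seven of the eight in Duan's one-shot example~\cite{Duan}, with
different coefficients. From Ref.~\cite{CCH} we take the principle that
one well-behaved subspace controls all tensor powers of a generic one.
That principle cannot be applied directly here, since our parameters must
satisfy many algebraic relations and are far from generic. The main new
step is to use it arithmetically. Modulo a suitable prime, all the
channels in a set $I\notin\cA$ become the same well-behaved subspace, and
different sets can use different primes.

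Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:full} gives
conditions under which a matrix space cannot be superactivated.
Section~\ref{sec:one-shot} defines the channels and their codes. In
Section~\ref{sec:asymptotic} we show when their capacity vanishes, and
prove both theorems and the lower bound on the number of uses.
Section~\ref{sec:conclusions} discusses the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels}
All channels are finite-dimensional. If $\chan$ has Kraus operators $K_j$,
its \emph{non-commutative graph}~\cite{Duan,DSW} is
\begin{equation}
  \cG(\chan)=\vspan\{K_j^\dagger K_l\}_{j,l}.
\end{equation}
It satisfies $\cG(\chan\otimes\cF)=\cG(\chan)\otimes\cG(\cF)$. A space of
square matrices is the non-commutative graph of some channel iff it
contains $\id$ and is closed under the adjoint~\cite[Lemma~2]{Duan}.

The capacity $C_0(\chan)$ is the supremum of $k^{-1}\log_2M$ over all $k$
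and all sets of $M$ inputs to $\chan^{\otimes k}$ with mutually orthogonal
outputs. The inputs may be taken pure. Since
\begin{equation}
  \tr[\chan(\psi)\chan(\psi')]
  =\sum_{j,l}\bigl|\bra{\psi}K_j^\dagger K_l\ket{\psi'}\bigr|^2,
\end{equation}
two pure inputs have orthogonal outputs iff $\bra{\psi}M\ket{\psi'}=0$ for
all $M\in\cG(\chan)$.

Similarly, $Q_0(\chan)$ is the supremum of $k^{-1}\log_2\dim V$ over
subspaces $V$ on which $\chan^{\otimes k}$ can be reversed exactly. By the
Knill--Laflamme conditions~\cite{KL}, these are the subspaces to which
every element of $\cG(\chan^{\otimes k})$ compresses to a multiple of the
identity.

\subsection{Basic algebraic concepts}
We will need matrix spaces over fields other than $\CC$. Throughout, $\FF$
is an algebraically closed field.

\begin{definition}
  An \emph{annihilating pair} for a subspace $S\subseteq\FF^{a\times b}$
  is a pair of non-zero vectors $x,y$ with $x^TMy=0$ for all $M\in S$. The
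  subspace is \emph{transitive} if it has no annihilating pair. It is
  \emph{fully transitive} if $S\otimes T$ is transitive for every
  transitive $T$.
\end{definition}

The last two terms follow Ref.~\cite{DMR}. Transitivity is preserved when
a space is enlarged, or multiplied by an invertible matrix. By the
previous subsection,
\begin{equation}\label{eq:criterion}
  C_0(\chan)=0\quad\Longleftrightarrow\quad
  \cG(\chan)^{\otimes k}\text{ is transitive for all }k.
\end{equation}
In the language of Ref.~\cite{CCH}, $\cG(\chan)$ corresponds to the
support of the Choi--Jamio\l{}kowski matrix of $\chan^*\circ\chan$, and
the right-hand side of \eqref{eq:criterion} says that this support is
strongly unextendible.

We use three standard facts~\cite{Hartshorne,Lang}. First, a transitive
subspace of $\FF^{r\times t}$ has dimension at least $r+t-1$. This is
because the Segre variety of rank-one matrices has projective dimension
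$r+t-2$, and so meets the intersection of any $r+t-2$ hyperplanes. Second,
by the Nullstellensatz, a polynomial that vanishes on the common zeros of
an ideal over $\FF$ has a power in that ideal. Third, if $N$ is prime and
an element $a$ of a field $K$ is not an $N$th power in $K$, then $t^N-a$
is irreducible over $K$.

\section{Fully transitive subspaces}\label{sec:full}
A dimension count shows that superactivation needs inputs of fairly high
Schmidt rank.

\begin{lemma}\label{lem:rank}
  Let $S$ and $T$ be transitive, and let $(x,y)$ be an annihilating pair
  for $S\otimes T$. Then the Schmidt ranks $r$ of $x$ and $t$ of $y$
  satisfy $r+t\geq7$.
\end{lemma}
\begin{IEEEproof}
  Write $x=\sum_{i=1}^rx_i\otimes x_i'$ and
  $y=\sum_{j=1}^ty_j\otimes y_j'$, where each of the four families of
  vectors is linearly independent. By this independence, the subspaces
  \begin{align}
    S'&=\{(x_i^TMy_j)_{ij}:M\in S\},\\
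    T'&=\{(x_i'^TM'y_j')_{ij}:M'\in T\}
  \end{align}
  of $\FF^{r\times t}$ are transitive. The hypothesis says that they are
  orthogonal under the non-degenerate form $\sum_{ij}A_{ij}B_{ij}$. Hence
  \begin{equation}
    rt\geq\dim S'+\dim T'\geq2(r+t-1).
  \end{equation}
  This rearranges to $(r-2)(t-2)\geq2$, which for positive integers forces
  $r+t\geq7$.
\end{IEEEproof}

The following consequence is essentially known~\cite{Duan,PL,SS}. We
include it because it gives the optimality of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:minimal}
  Every transitive subspace of $\FF^{d\times d}$ with $d\leq3$ is fully
  transitive. If $C_0(\chan)=C_0(\cF)=0$ and $C_0(\chan\otimes\cF)>0$,
  then $\chan$ has input dimension at least four and at least three Kraus
  operators.
\end{corollary}
\begin{IEEEproof}
  For $d\leq3$, the Schmidt ranks in Lemma~\ref{lem:rank} sum to at most
  six. So if $\chan$ had $d_A\leq3$, we could tensor $k$ copies of
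  $\cG(\chan)$ onto $\cG(\cF)^{\otimes k}$ one at a time without losing
  transitivity, contrary to \eqref{eq:criterion}. Therefore $d_A\geq4$,
  and $d_E^2\geq\dim\cG(\chan)\geq2d_A-1\geq7$.
\end{IEEEproof}

A transitive space that is spanned by rank-one matrices is fully
transitive~\cite[Corollary~3.4]{DMR}. This is the property of unextendible
product bases behind Ref.~\cite{CCH}. In dimension four, two rank-one
matrices are enough.

\begin{lemma}\label{lem:two}
  Let $S\subseteq\FF^{4\times4}$ be transitive and contain $uu^T$ and
  $vv^T$, where $u$ and $v$ are linearly independent. Then $S$ is fully
  transitive.
\end{lemma}
\begin{IEEEproof}
  Suppose that $T$ is transitive and that $(x,y)$ annihilates
  $S\otimes T$, with Schmidt ranks $r$ and $t$. For $w\in\FF^4$, put
  $x_w=(w^T\otimes\id)x$ and $y_w=(w^T\otimes\id)y$. The kernels of the
  maps $w\mapsto x_w$ and $w\mapsto y_w$ have dimensions $4-r$ and $4-t$.

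  For $w\in\{u,v\}$ and $M'\in T$, we have
  $x_w^TM'y_w=x^T(ww^T\otimes M')y=0$. Thus $x_w=0$ or $y_w=0$. The sum of
  the two kernels therefore contains $u$ and $v$, so $r+t\leq6$. This
  contradicts Lemma~\ref{lem:rank}.
\end{IEEEproof}

\section{A circle of channels and their one-shot codes}
\label{sec:one-shot}
For non-zero $z\in\FF$, let $S(z)$ be the seven-dimensional space of
matrices
\begin{equation}\label{eq:S}
  \begin{pmatrix}
    a&f&c&e\\ g&a&f&d\\ c&g&b&zf\\ e&d&z^{-1}g&b
  \end{pmatrix},
  \qquad a,\dots,g\in\FF .
\end{equation}
If $\circ$ denotes the entrywise product, then by inspection
\begin{equation}\label{eq:hadamard}
  M\in S(z),\ M'\in S(z')\quad\Longrightarrow\quad M\circ M'\in S(zz').
\end{equation}
The annihilating pairs of $S(z)$ are the solutions, with $x,y\neq0$, of
\begin{subequations}\label{eq:system}
\begin{align}
  x_1y_1+x_2y_2&=0,\label{eq:a}\\
  x_3y_3+x_4y_4&=0,\label{eq:b}\\
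  x_1y_3+x_3y_1&=0,\label{eq:c}\\
  x_2y_4+x_4y_2&=0,\label{eq:d}\\
  x_1y_4+x_4y_1&=0,\label{eq:e}\\
  x_1y_2+x_2y_3+z\,x_3y_4&=0,\label{eq:f}\\
  x_2y_1+x_3y_2+z^{-1}x_4y_3&=0.\label{eq:g}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:channel}
  For $z\in\TT$ there is a channel $\chan_z$, depending continuously on
  $z$, with $d_A=4$, $d_B=12$, $d_E=3$ and $\cG(\chan_z)=S(z)$.
\end{lemma}
\begin{IEEEproof}
  In terms of the matrix units $E_{ij}$, let
  \begin{align*}
    D&=\diag(1,1,-1,-1),& W&=E_{12}+E_{23}+zE_{34},\\
    Y&=E_{14}+E_{41},& X&=E_{13}+E_{31}+\ii(E_{24}+E_{42}).
  \end{align*}
  Each has operator norm one, so the Hermitian $12\times12$ matrix
  \begin{equation}
    G=\frac1{12}
    \begin{pmatrix}
      4\cdot\id+D&W&X\\ W^\dagger&4\cdot\id-D&Y\\ X^\dagger&Y&4\cdot\id
    \end{pmatrix}
  \end{equation}
  is at least $(3-2)\id/12$. Let $K_1,K_2,K_3$ be the three $12\times4$
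  block columns of $G^{1/2}$. Then $K_j^\dagger K_l$ is the $(j,l)$ block
  of $G$. The diagonal blocks sum to $\id$, so the $K_j$ are the Kraus
  operators of a channel. Since $\bar z=z^{-1}$, the nine blocks span
  $S(z)$.
\end{IEEEproof}

One point of the circle will play a special role. Let
$\phi=(1+\sqrt5)/2$, and set
\begin{equation}
  \tau=\frac{1+\ii\sqrt\phi}{\phi}.
\end{equation}
As $\phi^2=\phi+1$, we have $\tau\in\TT$. In fact $\tau=e^{\ii\theta}$,
where $\theta$ is the angle in \eqref{eq:example}. Put
\begin{equation}\label{eq:state}
  y=\bigl(1,\ \ii,\ \ii\sqrt\phi,\ \sqrt\phi\bigr)^T,\qquad
  \ket{\psi_k}=\sum_{j=1}^4y_j\ket{j}^{\otimes k}.
\end{equation}
Let $Z=\diag(1,-1,1,-1)$, and let $\ket{\psi_k'}$ be the result of
applying $Z$ to any one tensor factor of $\ket{\psi_k}$.

\begin{proposition}\label{prop:code}
  If $z_1,\dots,z_k\in\TT$ and $z_1\cdots z_k=\tau$, then
  \begin{equation}
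    \bra{\psi_k'}M_1\otimes\dots\otimes M_k\ket{\psi_k}=0
    \quad\text{for all }M_s\in S(z_s).
  \end{equation}
  So a single use of $\chan_{z_1}\otimes\dots\otimes\chan_{z_k}$ sends one
  bit with zero error.
\end{proposition}
\begin{IEEEproof}
  The left-hand side equals $x^T(M_1\circ\dots\circ M_k)y$, where
  \begin{equation}
    x=Z\bar y=\bigl(1,\ \ii,\ -\ii\sqrt\phi,\ -\sqrt\phi\bigr)^T .
  \end{equation}
  By \eqref{eq:hadamard}, it suffices to check that $(x,y)$ solves
  \eqref{eq:system} at $z=\tau$. In each of \eqref{eq:a}--\eqref{eq:e} the
  two terms cancel. The left-hand sides of \eqref{eq:f} and \eqref{eq:g}
  are $\ii-\sqrt\phi-\ii\phi\tau$ and $\ii+\sqrt\phi-\ii\phi\bar\tau$,
  which are both zero.
\end{IEEEproof}

\section{Superactivation patterns of the asymptotic capacity}
\label{sec:asymptotic}
Proposition~\ref{prop:code} gives positive capacity to any set of channels
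whose parameters, with repetitions allowed, multiply to $\tau$. The harder
task is to rule out codes of every length for the remaining sets. We
proceed in three steps. We first show that $S(1)$ is fully transitive in
every characteristic other than two. We then deduce that a set of channels
has no capacity if some ring homomorphism into such a field sends all
their parameters to $1$. Finally, we take the parameters to be powers of
one root of $\tau$. Both conditions then become statements about common
divisors of the exponents, which we are free to prescribe.

\subsection{The subspace $S(1)$ is fully transitive}

\begin{proposition}\label{prop:base}
  If $\FF$ does not have characteristic two, then $S(1)$ is fully
  transitive. In particular, all its tensor powers are transitive.
\end{proposition}
\begin{IEEEproof}
  The space $S(1)$ contains $uu^T$ and $vv^T$ for the independent vectors
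  $u=(1,1,1,1)^T$ and $v=(1,-1,1,-1)^T$. By Lemma~\ref{lem:two}, we need
  only show that it is transitive. Let $(x,y)$ solve \eqref{eq:system}
  with $z=1$.

  Suppose that $x_1y_1\neq0$, and rescale so that $x_1=y_1=1$. Then
  \eqref{eq:c} and \eqref{eq:e} give $x_3=-y_3$ and $x_4=-y_4$, and the
  other equations become
  \begin{gather}
    x_2y_2=-1,\quad y_3^2+y_4^2=0,\quad y_4(x_2-y_2)=0,\\
    y_2+x_2y_3=y_3y_4=x_2-y_2y_3.\label{eq:last}
  \end{gather}
  If $y_4=0$, then $y_3=0$, and \eqref{eq:last} gives $y_2=0$, which is
  impossible. So $y_3,y_4\neq0$ and $x_2=y_2\neq0$. But now
  \eqref{eq:last} gives $2y_2y_3=0$, which is again impossible.

  Hence $x_1y_1=0$, and $x_2y_2=0$ by \eqref{eq:a}. At $z=1$ the system is
  invariant under the relabelling $i\mapsto5-i$, so also
  $x_3y_3=x_4y_4=0$. In each of \eqref{eq:c}--\eqref{eq:e}, the two terms
  now have zero product as well as zero sum, so both vanish. In
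  \eqref{eq:f}, the product of any two terms contains one of the factors
  $x_2y_2$, $x_3y_3$, $x_1y_4$. At most one term is therefore non-zero, so
  all three vanish. The same holds for \eqref{eq:g}, using $x_4y_1$. All
  sixteen products $x_iy_j$ are thus zero, so $x=0$ or $y=0$.
\end{IEEEproof}

\subsection{Specialising the parameters}

\begin{proposition}\label{prop:specialise}
  Let $z_1,\dots,z_n\in\TT$ be units of a subring $R\subset\CC$. Suppose
  that a ring homomorphism $\pi$, from $R$ to a field of characteristic
  other than two, sends every $z_i$ to $1$. Then
  $C_0(\chan_{z_1}\otimes\dots\otimes\chan_{z_n})=0$.
\end{proposition}
\begin{IEEEproof}
  We may take the target field $\FF$ to be algebraically closed. Fix $k$,
  and let $T=(S(z_1)\otimes\dots\otimes S(z_n))^{\otimes k}$. Tensor
  products of the seven basis matrices implicit in \eqref{eq:S} span $T$.
  They define bilinear forms $f_\alpha(x,y)$ with coefficients in $R$.
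  Applying $\pi$ to the coefficients gives the corresponding forms
  $\pi(f_\alpha)$ for $S(1)^{\otimes nk}$ over $\FF$.

  By Proposition~\ref{prop:base}, each product $x_iy_j$ vanishes on the
  common zeros of the $\pi(f_\alpha)$. So some power of it lies in the
  ideal they generate. For large $D$, every monomial of bidegree $(D,D)$
  is divisible by one of these powers. Consider the linear map
  \begin{equation}\label{eq:macaulay}
    (h_\alpha)\longmapsto\sum_\alpha h_\alpha f_\alpha
  \end{equation}
  from tuples of forms of bidegree $(D-1,D-1)$ to forms of bidegree
  $(D,D)$. In the monomial bases, its matrix has entries in $R$. We have
  just shown that the image of this matrix under $\pi$ has full row rank.
  A minor whose image under $\pi$ is non-zero is itself non-zero, so
  \eqref{eq:macaulay} is surjective over $\CC$.

  Every $x_i^Dy_j^D$ therefore vanishes on the complex common zeros of the
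  $f_\alpha$, which means that $T$ is transitive. As $k$ was arbitrary,
  the result follows from \eqref{eq:criterion}.
\end{IEEEproof}

Characteristic zero is enough for $n$-partite superactivation, and in that
case each channel is used only once.

\begin{corollary}\label{cor:npartite}
  Let $n\geq2$, let $z_1,\dots,z_{n-1}\in\TT$ be algebraically
  independent, and let $z_n=\tau/(z_1\cdots z_{n-1})$. Then any $n-1$ of
  the channels $\chan_{z_i}$ have no joint zero-error capacity, but one
  use of all $n$ sends a bit with zero error.
\end{corollary}
\begin{IEEEproof}
  Since $\tau$ is algebraic, any $n-1$ of the $z_i$ are algebraically
  independent. With their inverses they generate a ring of Laurent
  polynomials, and we let $\pi$ be evaluation at $(1,\dots,1)$. Now apply
  Propositions~\ref{prop:specialise} and~\ref{prop:code}.
\end{IEEEproof}

For $n=2$ we can take the transcendental number $z_1=e^{\ii}$. This gives
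an explicit form of the main theorem of Ref.~\cite{CCH}, with the least
possible $d_A$ and $d_E$.

\subsection{Arithmetic of the number $\tau$}
A general access structure imposes too many relations for the parameters
to stay transcendental, so we turn to positive characteristic. Since
$\tau+\tau^{-1}=\sqrt5-1$, the number $\tau$ is a root of
\begin{equation}
  P(t)=t^4+2t^3-2t^2+2t+1 .
\end{equation}
The field $K=\QQ(\tau)$ is not real and contains $\sqrt5$. So it has
degree four, $P$ is irreducible, and $K\cap\RR=\QQ(\sqrt5)$. The roots of
$P$ are $\tau$, $\bar\tau$, $-\rho$ and $-\rho^{-1}$, where
$\rho+\rho^{-1}=1+\sqrt5$ and $1<\rho<3$. In particular, $\tau$ is not a
root of unity.

\begin{definition}
  An odd positive integer $q$ is \emph{admissible} if $P$ has a root $\xi$
  with $\xi^q=1$ in some field of odd characteristic.
\end{definition}

For instance, $3$ is admissible because $P\equiv(t^2+t+1)^2$ modulo $5$.

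\begin{lemma}\label{lem:admissible}
  Every odd $q>0$ with $|\tau^q-1|\geq1$ is admissible. There is an
  infinite sequence of pairwise coprime admissible integers.
\end{lemma}
\begin{IEEEproof}
  Let $R_q\in\ZZ$ be the resultant of the monic polynomials $P$ and
  $1+t+\dots+t^{q-1}$. Modulo $2$ we have $P\equiv(t-1)^4$, so
  $R_q\equiv q^4$ is odd. On the other hand, $P(1)=4$ gives
  \begin{equation}
    \begin{split}
      |R_q|&=\prod_{P(\lambda)=0}\frac{|\lambda^q-1|}{|\lambda-1|}\\
      &=|\tau^q-1|^2\,\frac{(1+\rho^q)(1+\rho^{-q})}{4}>1 .
    \end{split}
  \end{equation}
  So $R_q$ has an odd prime factor $p$, and the two polynomials have a
  common root in a field of characteristic $p$. This proves the first
  claim.

  Given finitely many admissible integers, let $L$ be twice their product.
  As $\tau$ is not a root of unity, the powers $\tau^q$ with $q>0$ and
  $q\equiv1\pmod L$ are dense in $\TT$. One of them has
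  $|\tau^q-1|\geq1$, and this $q$ extends the sequence.
\end{IEEEproof}

\begin{lemma}\label{lem:irreducible}
  For every odd prime $N$, the polynomial $P(t^N)$ is irreducible over
  $\QQ$.
\end{lemma}
\begin{IEEEproof}
  It suffices to show that $\tau$ is not an $N$th power in $K$, since then
  $\tau^{1/N}$ has degree $4N$ over $\QQ$. Suppose that $\tau=\beta^N$
  with $\beta\in K$. Then $\beta$ is a non-real algebraic integer of
  modulus one. Hence $\eta=2+\beta+\beta^{-1}$ is an algebraic integer in
  $K\cap\RR=\QQ(\sqrt5)$, and $0<\eta<4$.

  The real embedding of $K$ with $\tau\mapsto-\rho$ sends $\sqrt5$ to
  $-\sqrt5$ and $\beta$ to $-\rho^{1/N}$. So the conjugate of $\eta$ is
  $\eta'=2-\rho^{1/N}-\rho^{-1/N}$. From $1<\rho^{1/N}<3/2$ we get
  $-1/6<\eta'<0$. The rational integer $\eta\eta'$ then lies strictly
  between $-1$ and $0$, a contradiction.
\end{IEEEproof}

Together with Propositions~\ref{prop:code} and~\ref{prop:specialise}, this
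reduces our problem to one about integers.

\begin{proposition}\label{prop:divisors}
  Let $N$ be an odd prime, and let $\mu\in\TT$ be any $N$th root of
  $\tau$. For $i$ in a finite set $I$, let $m_i$ be a positive integer and
  put $z_i=\mu^{m_i}$.
  \begin{enumerate}
  \item If $N=\sum_{i\in I}k_im_i$ with integers $k_i\geq0$, then using
    each $\chan_{z_i}$ exactly $k_i$ times sends one bit with zero error.
    In particular, $C_0(\bigotimes_{i\in I}\chan_{z_i})>0$.
  \item If all the $m_i$ are divisible by an admissible integer $q$
    coprime to $N$, then $C_0(\bigotimes_{i\in I}\chan_{z_i})=0$.
  \end{enumerate}
\end{proposition}
\begin{IEEEproof}
  In the first case $\prod_iz_i^{k_i}=\tau$, so
  Proposition~\ref{prop:code} applies. The code fits into $\max_ik_i$ uses
  of the joint channel, with a fixed state fed to the spare inputs.

  In the second case, Lemma~\ref{lem:irreducible} gives
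  $\ZZ[\mu]\cong\ZZ[t]/(P(t^N))$, and $\mu$ is a unit of this ring because
  $P(0)=1$. Let $\xi$ be a root of $P$ in odd characteristic with
  $\xi^q=1$. Choose $N'$ with $NN'\equiv1\pmod q$. Then
  $P(\xi^{N'N})=P(\xi)=0$, so $\mu\mapsto\xi^{N'}$ defines a ring
  homomorphism on $\ZZ[\mu]$. It sends $z_i$ to $\xi^{N'm_i}=1$, and
  Proposition~\ref{prop:specialise} applies.
\end{IEEEproof}

This accounts for the example \eqref{eq:example}. The number $103$ is
prime, and $3$, $5$ and $11$ are admissible by
Lemma~\ref{lem:admissible}. Indeed, $\theta\approx51.83^\circ$, so each of
$3\theta$, $5\theta$ and $11\theta$ is more than $60^\circ$ away from
every multiple of $360^\circ$.

\subsection{Realising an arbitrary access structure}\label{sec:main}
We attach one label to each maximal set outside $\cA$, as in the secret
sharing scheme of Ito, Saito and Nishizeki~\cite{ISN}. Here the labels are
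coprime integers, so they can all be stored in the exponent of one phase.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  The channels are those of Lemma~\ref{lem:channel}. Let $F_1,\dots,F_h$
  be the maximal subsets of $\{1,\dots,n\}$ that are not in $\cA$. Use
  Lemma~\ref{lem:admissible} to choose pairwise coprime admissible
  integers $q_1,\dots,q_h$. Let $b_1,\dots,b_n$ be distinct odd primes
  that divide none of them, and define the odd integers
  \begin{equation}
    m_i=b_i\prod_{j\,:\,i\in F_j}q_j .
  \end{equation}
  Let $N$ be an odd prime larger than every $q_j$, let $\mu$ be any $N$th
  root of $\tau$, and put $z_i=\mu^{m_i}$. We claim that the channels
  $\chan_{z_i}$ realise $\cA$ once $N$ is large enough.

  If $I\notin\cA$, then $I\subseteq F_j$ for some $j$. So $q_j$ divides
  $m_i$ for all $i\in I$, and the joint capacity vanishes by
  Proposition~\ref{prop:divisors}.

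  Now let $I\in\cA$, and suppose that a prime divides $m_i$ for all
  $i\in I$. It is not one of the $b_i$, since $|I|\geq2$. So it divides
  exactly one $q_j$. This forces $I\subseteq F_j$, which is impossible
  because $\cA$ is closed under taking supersets. Hence there are integers
  $c_i$, independent of $N$, with $\sum_{i\in I}c_im_i=1$. Put
  $m_I=\sum_{i\in I}m_i$, write $N=\kappa m_I+r$ with $0\leq r<m_I$, and
  set $k_i=\kappa+rc_i$. Then
  \begin{equation}\label{eq:uses}
    \sum_{i\in I}k_im_i=N,\qquad k_i=\frac{N}{m_I}+O(1)
  \end{equation}
  as $N\to\infty$. For large $N$, the $k_i$ are positive for each of the
  finitely many $I\in\cA$. Proposition~\ref{prop:divisors} then gives
  positive capacity, which proves the claim.

  For density, fix target angles $\alpha_1,\dots,\alpha_n$ and
  $0<\delta<1$. Choose the $b_i$ in turn so that
  $m_{i+1}\geq(1+2\pi/\delta)m_i$. Consider the real numbers $t$ for which
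  $m_it$ is within $\delta/2$ of $\alpha_i$ modulo $2\pi$. They form
  closed intervals of length $\delta/m_i$, repeating with period
  $2\pi/m_i$. By our choice of the $b_i$, each interval for $i$ contains
  an interval for $i+1$. So all $n$ conditions hold on some interval of
  length $\delta/m_n$. If $N>2\pi m_n/\delta$, this interval contains an
  argument of an $N$th root of $\tau$. Taking that root as $\mu$ gives
  $|z_i-e^{\ii\alpha_i}|<\delta$ for all $i$.
\end{IEEEproof}

\subsection{Sending quantum information}
To protect quantum data, we arrange that every error on the data is
accompanied by an operator with zero expectation in a fixed ancilla state.
The use of traceless operators and a Bell pair for this purpose goes back
to Duan's example of activation by one ebit~\cite{Duan,DSW}. We use a ring
of Bell pairs, which removes every error that misses at least one channel
use. The state $\ket{\psi_k}$ removes the rest.

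\begin{IEEEproof}[Proof of Theorem~\ref{thm:quantum}]
  Let $\mathfrak{sl}_2$ be the space of traceless $2\times2$ matrices, and
  for $z\in\TT$ define
  \begin{equation}
    L(z)=\bigl(Z\,S(z)\bigr)\otimes\mathfrak{sl}_2\otimes\mathfrak{sl}_2
      \otimes(\CC^{2\times2})^{\otimes\ell}.
  \end{equation}
  Conjugation by $Z$ only changes the signs of $e$, $f$ and $g$ in
  \eqref{eq:S}. So $(ZS(z))^\dagger=S(z)Z=ZS(z)$, and $L(z)$ is closed
  under the adjoint. Take $z_1,\dots,z_n$ as in Section~\ref{sec:main},
  and let $\cF_i$ be a channel on $\ell+4$ input qubits with
  $\cG(\cF_i)=\CC\id+L(z_i)$.

  Let $I\notin\cA$. Every tensor product of spaces $S(z_i)$ with $i\in I$
  is transitive, and the same holds for the spaces $ZS(z_i)$. The spaces
  $\mathfrak{sl}_2$ and $\CC^{2\times2}$ are transitive, hence fully
  transitive by Corollary~\ref{cor:minimal}. So every tensor power of
  $\bigotimes_{i\in I}L(z_i)$ is transitive. As this space is contained in
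  $\cG(\cF_I)$, we get $C_0(\cF_I)=0$.

  Let $I\in\cA$. Use $\cF_i$ exactly $k_i$ times, with $k_i$ as in
  \eqref{eq:uses}. The total $k=\sum_ik_i$ is odd, because $N$ and all the
  $m_i$ are odd. Arrange the $k$ uses in a cycle. Prepare their
  four-dimensional registers in the state $\ket{\psi_k}$. Put the second
  $\mathfrak{sl}_2$ qubit of each use in a Bell pair with the first
  $\mathfrak{sl}_2$ qubit of the next. The code space is obtained by
  letting the remaining $\ell k$ qubits be in an arbitrary state.

  The non-commutative graph of the $k$ uses is spanned by operators that
  act as simple tensors from the spaces $L(z_i)$ on some set $J$ of the
  uses, and as $\id$ on the others. There are three cases.
  \begin{itemize}
  \item If $J$ is empty, the operator is the identity.
  \item If $J$ is non-empty and proper, some Bell pair has exactly one of
    its qubits in $J$. That qubit is acted on by a traceless matrix, so
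    the compression to the code space is zero.
  \item If $J$ contains every use, the compression has a scalar factor
    $\bra{\psi_k}ZM_1\otimes\dots\otimes ZM_k\ket{\psi_k}$, where each
    $M_s$ lies in the space $S(z_i)$ of its use. Since $k$ is odd,
    $Z^{\otimes k}\ket{\psi_k}=\ket{\psi_k'}$, and this factor vanishes by
    Proposition~\ref{prop:code}.
  \end{itemize}
  The Knill--Laflamme conditions therefore hold, and
  $Q_0(\cF_I)\geq\ell k/\max_ik_i$. By \eqref{eq:uses}, this bound tends
  to $\ell|I|$ as $N\to\infty$. A large enough $N$ thus works for all
  $I\in\cA$ at once.
\end{IEEEproof}

\subsection{The number of uses must grow}
The codes above get longer as the access structure gets more complicated.
Some such growth is forced on any construction in a fixed dimension.

\begin{proposition}\label{prop:uses}
  For all $d$ and $k$, there is an access structure $\cA$ with the
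  following property. Whenever channels of input dimension $d$ realise
  $\cA$, there is a pair $I\in\cA$ for which $\chan_I^{\otimes k}$ cannot
  send a bit with zero error.
\end{proposition}
\begin{IEEEproof}
  Describe a subspace of $\CC^{d\times d}$ by a list of $d^2$ spanning
  matrices, which is a point of $\CC^{d^4}$. Let
  $B\subset\CC^{d^4}\times\CC^{d^4}$ be the set of pairs of lists whose
  spans $S,S'$ make $(S\otimes S')^{\otimes k}$ non-transitive. As in
  Ref.~\cite{CCH}, $B$ is Zariski-closed, being the projection of a closed
  set along the projective variety of pairs $([x],[y])$. So $B$ is the
  zero set of finitely many polynomials, of degree at most some
  $D=D(d,k)$.

  Take $m>\binom{d^4+D}{D}$, and label $2m$ channels by $1,\dots,m$ and
  $1',\dots,m'$. Let $\cA$ consist of the sets that contain a pair
  $\{i,j'\}$ with $i\neq j$. Suppose that channels described by lists
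  $s_i$ and $s_j'$ realise $\cA$, and that every such pair can send a bit
  in $k$ uses. Then $(s_i,s_j')\in B$ exactly when $i\neq j$. For each
  $i$, pick a defining polynomial $f_i$ of $B$ with $f_i(s_i,s_i')\neq0$.
  Evaluation at $s_1',\dots,s_m'$ shows that the $m$ polynomials
  $f_i(s_i,\cdot)$ are linearly independent. But they lie in a space of
  dimension $\binom{d^4+D}{D}$, a contradiction.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Superactivation of the zero-error classical capacity has a sharp threshold
in the size of the channels. A channel with input dimension three, or with
two Kraus operators, cannot take part in it. With input dimension four and
three Kraus operators, every pattern on every finite number of channels
occurs, and a single circle of channels supplies them all.

The pattern is stored in the arithmetic of the parameters. A code exists
when the exponents $m_i$ combine to give $N$, and no code exists when they
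share an admissible factor coprime to $N$. Since the tuples realising each
pattern are dense, no finite-precision knowledge of the parameters tells
us which sets of two or more of these channels can send a bit perfectly.

We end with a question. Proposition~\ref{prop:code} gives positive
capacity whenever $\tau$ lies in the multiplicative semigroup generated by
$z_1,\dots,z_n$, and Proposition~\ref{prop:specialise} gives zero capacity
whenever the $z_i$ all specialise to $1$ outside characteristic two. Many
tuples satisfy neither condition. Is there an arithmetic criterion that
decides, for every tuple of algebraic points of the circle, whether
$\chan_{z_1}\otimes\dots\otimes\chan_{z_n}$ has positive zero-error
capacity?

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE
  Trans. Inform. Theory}, vol.~2, p.~8, 1956.

\bibitem{SY}
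G.~Smith and J.~Yard, ``Quantum communication with zero-capacity
  channels,'' \emph{Science}, vol.~321, p.~1812, 2008.

\bibitem{CCH}
T.~S. Cubitt, J.~Chen, and A.~W. Harrow, ``Superactivation of the
  asymptotic zero-error classical capacity of a quantum channel,''
  \emph{IEEE Trans. Inform. Theory}, vol.~57, p.~8114, 2011
  (arXiv:0906.2547).

\bibitem{CS}
T.~S. Cubitt and G.~Smith, ``An extreme form of superactivation for
  quantum zero-error capacities,'' \emph{IEEE Trans. Inform. Theory},
  vol.~58, p.~1953, 2012 (arXiv:0912.2737).

\bibitem{CCHS}
J.~Chen, T.~S. Cubitt, A.~W. Harrow, and G.~Smith, ``Entanglement can
  completely defeat quantum noise,'' \emph{Phys. Rev. Lett.}, vol.~107,
  250504, 2011 (arXiv:1109.0540).

\bibitem{Duan}
R.~Duan, ``Super-activation of zero-error capacity of noisy quantum
  channels,'' arXiv:0906.2527, 2009.

\bibitem{SS}
M.~E. Shirokov and T.~Shulman, ``On superactivation of zero-error
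  capacities and reversibility of a quantum channel,'' arXiv:1309.2610,
  2013.

\bibitem{Shch}
A.~Shcherbakov, ``Minimal input dimension for superactivation of one-shot
  zero-error quantum capacity,'' arXiv:2611.34040, 2026.

\bibitem{Sh2}
M.~E. Shirokov, ``On $n$-partite superactivation of quantum channel
  capacities,'' arXiv:1411.5386, 2014.

\bibitem{Sh1}
M.~E. Shirokov, ``On channels with positive quantum zero-error capacity
  having vanishing $n$-shot capacity,'' arXiv:1407.8524, 2014.

\bibitem{DSW}
R.~Duan, S.~Severini, and A.~Winter, ``Zero-error communication via
  quantum channels, noncommutative graphs, and a quantum Lov\'asz
  number,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, p.~1164, 2013.

\bibitem{KL}
E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,''
  \emph{Phys. Rev. A}, vol.~55, p.~900, 1997.

\bibitem{DMR}
K.~R. Davidson, L.~W. Marcoux, and H.~Radjavi, ``Transitive spaces of
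  operators,'' arXiv:0706.2449, 2007.

\bibitem{Hartshorne}
R.~Hartshorne, \emph{Algebraic Geometry}. New York: Springer, 1977.

\bibitem{Lang}
S.~Lang, \emph{Algebra}, 3rd~ed. New York: Springer, 2002.

\bibitem{PL}
J.~Park and S.~Lee, ``Zero-error classical capacity of qubit channels
  cannot be superactivated,'' arXiv:1205.5851, 2012.

\bibitem{ISN}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing
  general access structure,'' in \emph{Proc. IEEE Globecom}, 1987, p.~99.

\end{thebibliography}

\end{document}
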